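\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{The Price of Normalization: A Proof from One Cross Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Goldberg, Zakai, Kushnir and Ritov on the failure of five manifold-learning algorithms. The theorem states conditions under which a folded one-dimensional curve costs less than the true embedding. We split the folded coordinate into its positive and negative parts and expand one square. Both assertions of the theorem then follow from a bound on the cross term. The constants improve for four of the algorithms. For the fifth, Locally Linear Embedding, our constant involves a bound on the weights, and we show that the assertion is false for any constant depending only on the number of neighbors.
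\end{abstract}

\section{Introduction}
High-dimensional data can often be described by a few parameters, and manifold-learning algorithms try to find them. Many of these algorithms minimize a sum of local quadratic costs over outputs with a prescribed mean and covariance. Examples are Locally Linear Embedding (LLE), Laplacian Eigenmaps (LEM), Diffusion Maps (DFM), Local Tangent Space Alignment (LTSA), and Hessian Eigenmaps (HLLE). They are known as normalized-output algorithms.

A basic question is whether the true parameters, once normalized, minimize the cost. \citet{GZKR} showed that they need not. On a long and narrow domain it can be cheaper to discard the short coordinate and use a folded copy of the long one. Their main result, Theorem~5.1, gives a sufficient condition for this to happen, and a sharper condition for LEM and DFM.

Several other papers treat the phenomenon. \citet{Gerber} discussed it independently for LEM. \citet{ChenMeila} described it as a loss of rank and proposed a way to select eigenvectors, while \citet{Blau} and \citet{TingJordan} modified the algorithms. We know of no proof of the theorem other than the original one. That proof sorts the neighborhoods into three classes and bounds the diameters of the folded ones. It then applies a lemma that has four separate proofs, one for each type of weight matrix. A further argument gives the sharper condition.

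In this paper we use one identity for all the neighborhoods and all the algorithms. The two embeddings, and the idea of comparing their costs, belong to \citet{GZKR}. Splitting a vector into positive and negative parts to study a quadratic form is also classical. It underlies the first criterion of \citet{BD}; see \citet{KLW} for graphs. In that setting the cross term is non-positive. We observe that the only correction needed for the other algorithms is an upper bound on the same term.

Section~\ref{sec:algo} describes the algorithms. Section~\ref{sec:grid} illustrates the idea on the grid and is not needed later. Section~\ref{sec:general} states the general theorem and discusses its constants, and Section~\ref{sec:end} concludes. The proof of the theorem is in Appendix~\ref{app:main}. It uses no outside result.

\section{Description of the algorithms}\label{sec:algo}
Let $X=[x_1,\ldots,x_N]'$, $x_i\in\R^2$, be the original sample. The input is its image $\psi(X)$ under a smooth map into a Euclidean space. Using the input, the algorithm assigns at most $K$ neighbors to each point. For a matrix $V$ with $N$ rows, $V^{(j)}$ denotes the $j$-th column, and $V_i$ denotes the submatrix formed by row $i$ (indexed by $0$) and the rows of the neighbors of $i$.

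Next, the algorithm computes a matrix $W_i$ for each neighborhood.
\begin{itemize}
\item LEM and DFM: $(W_iv)_j=w_{i,j}^{1/2}(v_0-v_j)$, where $w_{i,j}\ge0$.
\item LLE: $W_iv=v_0-\sum_jw_{i,j}v_j$. The weights satisfy $\sum_jw_{i,j}=1$ and minimize the squared error in reconstructing $\psi(x_i)$ from its neighbors, with regularization if the minimizer is not unique. We write $\Lambda$ for an upper bound on $\max_i\sum_j|w_{i,j}|$.
\item LTSA: $W_i=(I-P_iP_i')H$. Here $H$ is the orthogonal projection onto $\one^\perp$, and the orthonormal columns of $P_i$ are the leading left singular vectors of the centered input neighborhood.
\item HLLE: $W_i$ is the local Hessian estimator. It is obtained by Gram--Schmidt orthonormalization, so its rows are orthonormal and orthogonal to $\one$.
\end{itemize}
In all cases $W_i\one=0$. For LTSA and HLLE we also have $\norm{W_iv}\le\norm{v}$.

Finally, the algorithm minimizes
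\[
\Phi(V)=\sum_{i=1}^N\norm{W_iV_i}_F^2
\]
over centered $N\times2$ matrices $V$ with identity covariance. For LEM and DFM the constraints are instead $V'D\one=0$ and $V'DV=I$, where $D$ is diagonal with entries $\sum_jw_{i,j}$.

\section{The two-dimensional grid}\label{sec:grid}
Take $X=\{-m,\ldots,m\}\times\{-q,\ldots,q\}$, with $q\ge1$, as the input to LEM. Use unit weights and $r$-ball neighborhoods, $r\ge1$. Let $Y$ send $(k,l)$ to $(k/\sigma,l/\tau)$, and let $Z$ send it to $(k/\sigma,|k|/\rho-\bar z)$. The constants make each column centered with unit variance.

Fix a neighborhood, and write $X_i^{(1)}=p-n$, where $p$ and $n$ are the positive and negative parts. Folding replaces $p-n$ by $p+n$, and
\[
\norm{W_i(p+n)}^2=\norm{W_i(p-n)}^2+4\ip{W_ip}{W_in}\,.
\]
The cross term is non-positive, since $p$ is non-decreasing in $k$ and $n$ is non-increasing. At an inner point, where the neighborhood is a full lattice ball, the two columns of $X_i$ have the same cost $e>0$ by symmetry. Hence $\norm{W_iY_i}_F^2-\norm{W_iZ_i}_F^2\ge e(\tau^{-2}-\rho^{-2})$. This is positive when $m>2q$, because
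\[
\rho^2=\frac{m(m+1)}3-\frac{m^2(m+1)^2}{(2m+1)^2}>\frac{m(m+1)}{12}>\frac{q(q+1)}3=\tau^2\,.
\]
We have recovered Theorem~4.1 of \citet{GZKR}, with their variance computation, for every $r\ge1$.

\section{General two-dimensional manifolds}\label{sec:general}
\subsection{The two embeddings}
Write $u_+=\max(u,0)$ and $u_-=\max(-u,0)$, entrywise. Given $\sigma,\tau,\rho>0$, $\kappa\ge1$ and $\bar z\in\R$, define
\[
Y=\left[\frac{X^{(1)}}\sigma,\ \frac{X^{(2)}}\tau\right],\qquad
Z=\left[\frac{X^{(1)}}\sigma,\ \frac{\kappa X^{(1)}_++X^{(1)}_-}\rho-\bar z\one\right].
\]
The embedding $Y$ is a rescaling of the sample, while $Z$ lies on a V-shaped curve.

In the application, $X$ is centered with covariance $\mathrm{diag}(\sigma^2,\tau^2)$, and $\kappa,\rho,\bar z$ normalize $Z$.\footnote{The columns of $Z$ are uncorrelated when $\kappa=\norm{X^{(1)}_-}^2/\norm{X^{(1)}_+}^2$, and a reflection of $X^{(1)}$ ensures $\kappa\ge1$. \citet{GZKR} print the square root of this ratio. Our theorem covers both values.} The algorithm is then said to fail if $\Phi(Y)>\Phi(Z)$. We do not use these particular values, so the theorem also applies to the embeddings normalized with the matrix $D$.

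Put $e_i^{(j)}=\norm{W_iX_i^{(j)}}^2$ and $\bar e^{(j)}=\frac1N\sum_ie_i^{(j)}$. Let $N_0$ be the set of $i$ for which $X_i^{(1)}$ has both a positive and a negative entry. Let $r_{\max}$ be the largest diameter of a neighborhood $X_i$ with $i\in N_0$, or zero if $N_0$ is empty.

\subsection{Comparison of the embeddings}
\begin{thm}\label{thm:main}
Let $c_a=0$ for LEM and DFM, $c_a=(K+1)/16$ for LTSA and HLLE, and $c_a=(1+\Lambda)^2/16$ for LLE. Then
\begin{equation}\label{eq:main}
\frac{\kappa^2}{\rho^2}\left(\bar e^{(1)}+\frac{|N_0|}Nc_ar_{\max}^2\right)<\frac{\bar e^{(2)}}{\tau^2}
\quad\Longrightarrow\quad\Phi(Y)>\Phi(Z)\,.
\end{equation}
In particular, for LEM and DFM it suffices that $\kappa^2\bar e^{(1)}/\rho^2<\bar e^{(2)}/\tau^2$.
\end{thm}
The proof is given in Appendix~\ref{app:main}.

These are the two assertions of Theorem~5.1 of \citet{GZKR}. Their statement leaves $c_a$ unspecified. Their proof gives $K$ for LEM and DFM, $K^2$ for LTSA, and $3(K+1)$ for HLLE. Our constants are smaller, so the implication holds with theirs as well. We return to LLE in Section~\ref{sec:lle}.

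Their aspect-ratio criterion, Corollary~5.2, follows by substitution.
\begin{cor}
Suppose that $\bar e^{(1)}<\sqrt2\,\bar e^{(2)}$, $\kappa^2<\sqrt2$ and $\rho^2>\sigma^2/8$. Put $\theta=|N_0|c_ar_{\max}^2/(\sqrt2N\bar e^{(2)})$. If $\sigma/\tau>4\sqrt{1+\theta}$, then $\Phi(Y)>\Phi(Z)$. For LEM and DFM the condition is $\sigma/\tau>4$.
\end{cor}
Indeed, the leftmost expression in Eq.~\ref{eq:main} is then less than $16(1+\theta)\bar e^{(2)}/\sigma^2$, which is less than $\bar e^{(2)}/\tau^2$.

\subsection{The constant for LLE}\label{sec:lle}
Theorem~\ref{thm:main} applies to arbitrary LLE weights. For two common versions of LLE, its constant does not depend on the data. If the weights are non-negative, we may take $\Lambda=1$ and $c_a=1/4$.

Suppose instead that the regularization of \citet{SaulRoweis} is used at every point. For a point with $k\le K$ neighbors, it adds $(\Delta T/k)\norm w^2$ to the reconstruction error. Here $\Delta>0$ is a parameter and $T>0$ is the sum of the squared input distances to the neighbors. Comparison with uniform weights gives $(\Delta T/k)\norm w^2\le T/k+\Delta T/k^2$. Since $(\sum_j|w_j|)^2\le k\norm w^2$, we may take $\Lambda^2=1+K/\Delta$.

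\citet[Lemma~A.1]{GZKR} give the value $c_a=1/K$ with no bound on the weights. Their argument uses the optimality of the weights for the input neighborhood. However, it is applied to $Z_i^{(2)}$, for which the weights need not be optimal. No other function of $K$ can repair this step.

\begin{prop}\label{prop:lle}
For every $K\ge3$ and $c>0$, there are a sample $X$ and a smooth isometric embedding $\psi$ with the following properties. The LLE weights for $K$ nearest neighbors are unique without regularization, $Y$ and $Z$ are normalized, the hypothesis of Eq.~\ref{eq:main} holds with $c$ in place of $c_a$, and $\Phi(Y)=\Phi(Z)$.
\end{prop}
The example is in Appendix~\ref{app:lle}. It exploits the instability of unregularized weights, which was studied by \citet{GR}. It plays no part in the proof of Theorem~\ref{thm:main}.

\section{Concluding remarks}\label{sec:end}
Beyond the factor $\kappa^2$, any extra cost of folding comes from the inner product $\ip{W_ip}{W_in}$. This term vanishes away from the crease, which accounts for the fraction $|N_0|/N$. It is never positive for a graph Laplacian, which accounts for the sharper condition for LEM and DFM. Thus the two assertions of the theorem are one inequality with different constants. The argument does not use the way the weights were fitted, so it holds unchanged for noisy input.

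\appendix
\section{Detailed proofs}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Fix $i$ and write $W=W_i$. If $s$ and $t$ have entries in $[0,1]$ and disjoint supports, then
\begin{equation}\label{eq:cross}
\ip{Ws}{Wt}\le c_a\,.
\end{equation}
For LEM and DFM, the left side is $-\sum_jw_{i,j}(s_0t_j+s_jt_0)\le0$. For the other algorithms, $v=2(s+t)-\one$ has entries in $[-1,1]$, and $16\ip{Ws}{Wt}\le4\norm{W(s+t)}^2=\norm{Wv}^2$. This is at most $K+1$ for LTSA and HLLE, and at most $(1+\Lambda)^2$ for LLE.

Let $p$ and $n$ be the positive and negative parts of $X_i^{(1)}$, with largest entries $\alpha$ and $\beta$. By scaling, Eq.~\ref{eq:cross} gives $\ip{Wp}{Wn}\le c_a\alpha\beta$. Since $W\one=0$ and $\kappa\ge1$,
\begin{align*}
\rho^2\norm{WZ_i^{(2)}}^2=\norm{W(\kappa p+n)}^2
&=\kappa^2\norm{W(p-n)}^2-(\kappa^2-1)\norm{Wn}^2+2\kappa(\kappa+1)\ip{Wp}{Wn}\\
&\le\kappa^2\big(e_i^{(1)}+4c_a\alpha\beta\big)\,.
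\end{align*}
The product $\alpha\beta$ is zero unless $i\in N_0$, in which case $4\alpha\beta\le(\alpha+\beta)^2\le r_{\max}^2$. The first columns of $Y$ and $Z$ agree, so averaging over $i$ yields
\[
\frac{\Phi(Z)-\Phi(Y)}N\le\frac{\kappa^2}{\rho^2}\left(\bar e^{(1)}+\frac{|N_0|}Nc_ar_{\max}^2\right)-\frac{\bar e^{(2)}}{\tau^2}\,.
\]
The hypothesis says that the right side is negative. \qed

\subsection{Proof of Proposition~\ref{prop:lle}}\label{app:lle}
\emph{The sample.} Let $N=K+1\ge4$, so that each neighborhood is the whole sample. Choose $u_1<\dots<u_N$ symmetric about zero, and let $\mu$ be the mean of the $|u_i|$. Put $x_i=(u_i,|u_i|-\mu)$. The columns of $X$ are centered and uncorrelated, and $0<\tau^2=\sigma^2-\mu^2<\sigma^2$. Normalization gives $\kappa=1$ and $\rho=\tau$, so $Z=Y$ and the two costs are equal. As $|N_0|=N$, it remains to find an input for which
\begin{equation}\label{eq:goal}
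\bar e^{(2)}-\bar e^{(1)}>c\,r_{\max}^2\,.
\end{equation}

\emph{The weights.} Let $a\in\R^N$ satisfy $a'\one=0$ and have no zero entry. Let $\xi_i$ be the projection of the $i$-th standard basis vector onto $a^\perp$. The linear relations among the $\xi_i$ are exactly the multiples of $a$. Hence the $\xi_i$ are distinct, and each has a unique exact reconstruction from the others, with weights $-a_j/a_i$ that sum to one. With this input a column $v$ has cost $(a'v)^2\sum_ia_i^{-2}$, and therefore
\begin{equation}\label{eq:gap}
N\big(\bar e^{(2)}-\bar e^{(1)}\big)=4(a'u_+)(a'u_-)\sum_ia_i^{-2}\,.
\end{equation}
Since $u_1<u_2<0<u_{N-1}$, the vectors $\one,u_+,u_-$ are linearly independent on the coordinates $1,2,N-1$. So there is a vector $b$ with $b_N=0$, $b'\one=0$ and $b'u_+=b'u_-=1$. Admissible vectors $a$ are dense in $\one^\perp$, and the right side of Eq.~\ref{eq:gap} tends to infinity as $a\to b$. Fix $a$ so that Eq.~\ref{eq:goal} holds.

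\emph{The embedding.} Choose orthonormal coordinates $(s,t)$ in the plane such that the sample has distinct values $s_i$ and distinct values $t_i$. For small $\eta>0$ there are smooth embedded unit-speed curves $\gamma_1,\gamma_2$ in $\R^N$ with $\gamma_1(s_i)=\gamma_2(t_i)=\eta\xi_i$. To obtain them, take embedded curves through the $\xi_i$ in the required orders. Shrink them by $\eta$ until every arc is shorter than its parameter interval, and then lengthen each arc by a smooth detour. The map $\psi(s,t)=(\gamma_1(s),\gamma_2(t))$ is an isometric embedding. The points $\psi(x_i)=\eta(\xi_i,\xi_i)$ have the same LLE weights as the $\xi_i$. \qed

\begin{thebibliography}{9}
\bibitem[Beurling and Deny(1958)]{BD}
A.~Beurling and J.~Deny. Espaces de Dirichlet. I. Le cas \'el\'ementaire. \emph{Acta Mathematica}, 99:203--224, 1958.

\bibitem[Blau and Michaeli(2016)]{Blau}
Y.~Blau and T.~Michaeli. Non-redundant spectral dimensionality reduction. arXiv:1612.03412, 2016.

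\bibitem[Chen and Meil\u{a}(2019)]{ChenMeila}
Y.-C. Chen and M.~Meil\u{a}. Selecting the independent coordinates of manifolds with large aspect ratios. arXiv:1907.01651, 2019.

\bibitem[Gerber et~al.(2007)]{Gerber}
S.~Gerber, T.~Tasdizen, and R.~Whitaker. Robust non-linear dimensionality reduction using successive 1-dimensional Laplacian eigenmaps. In \emph{International Conference on Machine Learning}, 2007.

\bibitem[Goldberg and Ritov(2008)]{GR}
Y.~Goldberg and Y.~Ritov. LLE with low-dimensional neighborhood representation. arXiv:0808.0780, 2008.

\bibitem[Goldberg et~al.(2008)]{GZKR}
Y.~Goldberg, A.~Zakai, D.~Kushnir, and Y.~Ritov. Manifold learning: The price of normalization. \emph{Journal of Machine Learning Research}, 9:1909--1939, 2008. Statements and numbering are cited from arXiv:0806.2646.

\bibitem[Keller et~al.(2021)]{KLW}
M.~Keller, D.~Lenz, and R.~K. Wojciechowski. \emph{Graphs and Discrete Dirichlet Spaces}. Springer, 2021.

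\bibitem[Saul and Roweis(2003)]{SaulRoweis}
L.~K. Saul and S.~T. Roweis. Think globally, fit locally: Unsupervised learning of low dimensional manifolds. \emph{Journal of Machine Learning Research}, 4:119--155, 2003.

\bibitem[Ting and Jordan(2020)]{TingJordan}
D.~Ting and M.~I. Jordan. Manifold learning via manifold deflation. arXiv:2007.03315, 2020.
\end{thebibliography}

\end{document}
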